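# The price of a sparse coarse space for symmetric positive definite problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spillane's algebraic Woodbury–GenEO preconditioner has a dense second coarse space. Whether this space can be made small, and whether it can be made sparse, were left open. Both questions are answered here for subdomains arranged like a $d$-dimensional lattice. Let $\kappa$ bound the one-level condition number, and let $m$ be the least dimension of any coarse space that brings it down to $\tau$. For non-overlapping subdomains, a smoothly weighted splitting gives a Woodbury preconditioner with at most $(1+\varepsilon)m$ coarse vectors and condition number at most $(1+\varepsilon)(\tau+1)$. Sparsity, however, has a price. Consider non-overlapping subdomains coupled across the faces of an array of dimension $d\le3$, and fix $\tau\ge4$. In the worst case, the number of coarse vectors supported in single subdomains that is needed to reach condition number $2\tau$ is
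$$(1+o(1))\,\frac{m}{d!}\left(\frac{\ln\kappa}{\operatorname{arcosh}\frac{\tau}{\tau-2}}\right)^{d}\qquad(\kappa\to\infty).$$
The lower bound is attained by seven-point diffusion matrices, and it holds even if the Neumann matrices are known. An upper bound of order $m\ln^d\kappa$ also holds with overlap.

## 1 Introduction

The problem under consideration is the linear system $Ax_*=b$, where $A\in\mathbb R^{n\times n}$ is symmetric positive definite (spd). Spectral coarse spaces make two-level Schwarz methods robust with respect to the coefficients and to the number $N$ of subdomains. Some are built from the local Neumann matrices [7, 18] and others from $A$ alone [1, 2, 3, 11]. In all of them, each coarse vector is supported in one subdomain or in a few neighbouring ones.

The preconditioner of Spillane [17] is an exception. It writes $A=A_+-A_-$, where $A_+$ is a sum of local symmetric positive semi-definite (spsd) matrices, and accounts for $A_-$ through the Woodbury identity. This creates a second coarse space, which is dense and has dimension $n_-=\operatorname{rank}A_-$. The only known general bound on $n_-$ is the size of the interface. The conclusions of [17] and [10] raise two problems: to reduce $n_-$ by another splitting, and to approximate the second coarse space by a sparse one.

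There is a broader question behind these. Without a sparsity constraint, the best coarse space is spanned by the low eigenvectors of the one-level operator [8, 20]. How much is lost by requiring local supports?

In this work the following answers are proved. Here $\kappa$ bounds the one-level condition number and $m(\tau)$ is the least dimension of a coarse space that reduces it to $\tau$.

- **The second coarse space can be made small.** For non-overlapping subdomains arranged like a lattice, $n_-\le(1+\varepsilon)m(\tau)$ is achieved by algebraic eigenproblems on patches whose diameter does not depend on $\kappa$ or $N$ (Theorem 1).
- **It cannot in general be made sparse.** For some diffusion matrices of very high contrast, $N$ dense vectors suffice, while every robust coarse space with local supports has dimension of the order of the interface (Theorem 3).
- **The price of sparsity is of order $\ln^d\kappa$.** The upper bound holds for every spd matrix on lattice-like subdomains, with or without overlap (Theorem 2). For non-overlapping subdomains in an array of dimension $d\le3$, Theorem 4 gives the exact worst-case asymptotics, for fixed $\tau\ge4$ and every target condition number between $2\tau$ and $\kappa^\theta$, $\theta<1$. This is the main result.

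The closest earlier constructions use the exponential decay of inverses [6] to localize a dense coarse basis on logarithmically many layers [4, 13, 14, 15]. They start from a local space that already has a weak approximation property, so their dimension is not compared with the dense optimum. On the negative side, Ye [21] proves a lower bound for multiscale spaces built from a bounded patch of the coefficient. The lower bounds below allow the construction to use the whole matrix.

Several tools are borrowed. These are the splitting and the Woodbury argument of [17], the IMS localization formula [16], the shifting strategy of [12] and the maximal volume principle [9]. The idea of filtering selected local vectors comes from [5, 19].

Section 2 contains the two constructions. Section 3 contains the lower bounds and the main result. Section 4 lists what remains open.

## 2 Definition of the coarse spaces and theory

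The steps are as follows. Subsection 2.1 defines the quantities to be compared. Subsection 2.2 groups the subdomains into patches so that local eigenvalue counts add up to little more than the global count. This grouping is applied to the Woodbury preconditioner in Subsection 2.3 and to a sparse coarse space in Subsection 2.4.

### 2.1 Algebraic domain decomposition

Let $\Omega^1,\dots,\Omega^N$, with $N\le n$, be subsets that cover $\{1,\dots,n\}$. Let $R^s$ be the restriction to $\Omega^s$ and $V^s=\operatorname{range}R^{s\top}$. Unless stated otherwise, $\mathbb R^n$ carries the inner product $\langle u,v\rangle=u^\top Av$. Let $P^s$ be the orthogonal projection onto $V^s$. The one-level preconditioner and the preconditioned operator are
$$H=\sum_{s=1}^N R^{s\top}(R^sAR^{s\top})^{-1}R^s,\qquad T=HA=\sum_{s=1}^NP^s .$$
Two distinct subdomains are *adjacent* if their spaces are not orthogonal. Disjoint subdomains are called *cells*. For cells, $H=M^{-1}$, where $M$ is the block diagonal part of $A$.

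**Definition 1.** Let $\Lambda$ and $\kappa$ be such that the spectrum of $T$ lies in $[\Lambda/\kappa,\Lambda]$. Let $m(\tau)$ be the number of eigenvalues of $T$ below $\Lambda/\tau$. For a subspace $V^0$, set
$$\mu(V^0)=\inf_{0\ne u\perp V^0}\frac{\langle Tu,u\rangle}{\|u\|^2},\qquad \operatorname{cond}(V^0)=\frac{\Lambda}{\mu(V^0)} .$$
The space $V^0$ is *local* if it is spanned by vectors that each belong to one $V^s$.

By the Courant–Fischer theorem, $m(\tau)$ is the least dimension of a space with $\operatorname{cond}(V^0)\le\tau$. Let $P^0$ be the orthogonal projection onto $V^0$. The hybrid two-level operator $P^0+(I-P^0)T(I-P^0)$ has condition number at most $\max(\Lambda,\operatorname{cond}(V^0))$. The next lemma is standard. Its first part shows that other local or coarse solvers cannot compensate for a small $\mu(V^0)$.

**Lemma 1.**

(a) *Let $\widetilde H=C^0+\sum_sR^{s\top}C^sR^s$, where all the matrices $C^s$ are spsd and $\operatorname{range}C^0\subset V^0$. If $\widetilde HA$ has condition number at most $K$, then $\mu(V^0)\ge1/K$.*

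(b) *Every $u$ can be written $u=v+\sum_su^s$ with $v\in V^0$, $u^s\in V^s$ and $\sum_s\|u^s\|^2\le\|u\|^2/\mu(V^0)$.*

*Proof.* (a) Scale $\widetilde H$ so that the spectrum of $\widetilde HA$ lies in $[1/K,1]$. The operator $R^{s\top}C^sR^sA$ is self-adjoint, lies between $0$ and $I$, and has its range in $V^s$. It is therefore at most $P^s$. For $u\perp V^0$ this gives $\|u\|^2/K\le\langle\widetilde HAu,u\rangle\le\langle Tu,u\rangle$.

(b) Let $w\perp V^0$ solve $(I-P^0)Tw=(I-P^0)u$, and set $u^s=P^sw$. Then $u-\sum_s u^s\in V^0$ and $\sum_s\|u^s\|^2=\langle Tw,w\rangle=\langle u,w\rangle$. Finally, $\|w\|\le\|u\|/\mu(V^0)$. ∎

### 2.2 Grouping the subdomains

**Assumption 1.** Each subdomain has a position $z^s\in\mathbb Z^d$. At most $\nu$ subdomains share a position, and adjacent subdomains satisfy $|z^s-z^t|_\infty\le1$.

A family of sets of subdomains is *$D$-separated* if $|z^s-z^t|_\infty>D$ whenever $s$ and $t$ belong to different sets.

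**Lemma 2.** *Let $D\ge1$ be an integer, $0<\varepsilon\le1$ and $J=\lceil d2^d/\varepsilon\rceil$. Let $\varphi\ge0$ be a function on sets of subdomains such that $\sum_i\varphi(X_i)\le m$ for every $D$-separated family $(X_i)$. Then there is a partition $\mathcal X$ of $\{1,\dots,N\}$ with three properties:*

- *$\mathcal X$ is a union of $2^d+1$ $D$-separated families;*
- *the positions in each member of $\mathcal X$ lie in a cube of side $JD$;*
- *$\sum_{X\in\mathcal X}\varphi(X)\le(1+\varepsilon)m$.*

*Proof.* Tile $\mathbb Z^d$ by boxes of side $D$, indexed by $k\in\mathbb Z^d$. Identify each box with the set of subdomains positioned in it. The parity of $k$ divides the boxes into $2^d$ $D$-separated families, so $\varphi$ sums to at most $2^dm$ over all boxes.

For $a\in\{0,\dots,J-1\}$, call a box a *wall* if $k_i\equiv a\pmod J$ for some $i$. The other boxes merge into *cores* of side $(J-1)D$. The cores are $D$-separated, so $\varphi$ sums to at most $m$ over them.

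Each box is a wall for at most $d$ values of $a$. For some $a$, the sum of $\varphi$ over the walls is therefore at most $d2^dm/J\le\varepsilon m$. Take $\mathcal X$ to consist of the non-empty cores and walls for this $a$. ∎

### 2.3 A second coarse space of nearly optimal dimension

In this subsection the subdomains are cells that satisfy Assumption 1. Fix $0<\varepsilon\le1$ and $\tau\ge\Lambda$, and set
$$\lambda=\frac{\Lambda}{(1+\varepsilon)\tau},\qquad \ell=\left\lceil\sqrt{3^d\nu(2^d+1)/(\varepsilon\lambda)}\right\rceil .$$
For a set $X$ of cells, define
$$\psi_X(s)=\max\Big(0,\;1-\ell^{-1}\min_{t\in X}|z^s-z^t|_\infty\Big).$$
The *patch* $X^+$ is the union of the cells where $\psi_X>0$. A subscript $X$ on a matrix denotes its principal submatrix on $X^+$.

Let $\varphi(X)$ be the number of eigenvalues of the pencil $(A_X,M_X)$ below $\Lambda/\tau$. For a $2\ell$-separated family, the patches are orthogonal with respect to both $A$ and $M$. By the Courant–Fischer theorem, the corresponding counts sum to at most $m(\tau)$. Let $\mathcal X$ be the partition given by Lemma 2 with $D=2\ell$.

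**Definition 2.** For $X\in\mathcal X$, let $\chi_X=\psi_X/(\sum_{Y\in\mathcal X}\psi_Y^2)^{1/2}$. The same symbol denotes the diagonal matrix that equals $\chi_X(s)$ on cell $s$. The non-zero blocks of $B$ and the matrices $B^X$ are
$$B_{st}=\frac{A_{st}}{\sum_{X\in\mathcal X}\chi_X(s)\chi_X(t)},\qquad B^X=\chi_XB\chi_X .$$

By construction $A=\sum_XB^X$. The splitting of [17] is given by the same formula, with the indicator functions of the subdomains as weights.

**Definition 3.** In each patch, solve $B_Xy=\xi M_Xy$ for $M_X$-orthonormal eigenvectors, and extend them by zero. For each eigenpair with $\xi<\lambda$, let $\sqrt{\lambda-\xi}\,\chi_XMy$ be a column of $W$. Set $A_-=WW^\top$ and $A_+=A+A_-$.

**Theorem 1.** *For cells that satisfy Assumption 1, the matrix $W$ has at most $(1+\varepsilon)m(\tau)$ columns. The preconditioner*
$$\widetilde H=M^{-1}+A_+^{-1}W\big(I-W^\top A_+^{-1}W\big)^{-1}W^\top A_+^{-1}$$
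*is such that the spectrum of $\widetilde HA$ lies in $[\lambda,\Lambda+\Lambda/\tau]$. Its condition number is thus at most $(1+\varepsilon)(\tau+1)$. The patches have diameter $O(\varepsilon^{-3/2}\sqrt\tau)$, with a constant that depends only on $d$ and $\nu$.*

*Proof.* Let $s$ and $t$ be adjacent, and put $\zeta=(2^d+1)/\ell^2\le1$. In each of the $2^d+1$ families, at most one $\psi_X$ differs between $s$ and $t$, and it differs by at most $1/\ell$. The vectors $(\psi_X(s))_X$ and $(\psi_X(t))_X$ have Euclidean norm at least one, so normalizing them does not increase their distance. Hence
$$1\ge\sum_X\chi_X(s)\chi_X(t)=1-\tfrac12\sum_X(\chi_X(s)-\chi_X(t))^2\ge1-\zeta/2 .$$
It follows that $B_{st}-A_{st}=c_{st}A_{st}$ with $0\le c_{st}\le\zeta$. The diagonal blocks of $B$ and $A$ agree, and a cell has fewer than $3^d\nu$ neighbours. The Cauchy–Schwarz inequality then gives
$$-\varepsilon\lambda M\preceq B-A\preceq\varepsilon\lambda M. \tag{1}$$

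By (1), the pencil $(B_X,M_X)$ has at most $\varphi(X)$ eigenvalues below $\lambda$. This bounds the number of columns of $W$.

By (1) again, every $\xi$ is at least $-\varepsilon\lambda$. The matrix $C_X=\sum_{\xi<\lambda}(\lambda-\xi)M_Xyy^\top M_X$ therefore satisfies
$$B_X+C_X\succeq\lambda M_X,\qquad 0\preceq C_X\preceq(\Lambda/\tau)M_X .$$
Multiply on both sides by $\chi_X$ and sum over $X$. Since $\sum_X\chi_XM\chi_X=M$, the result is
$$\lambda M\preceq A_+\preceq(\Lambda+\Lambda/\tau)M .$$

The last step is that of [17]. By the Woodbury identity, the second term of $\widetilde H$ is the spsd matrix $A^{-1}-A_+^{-1}$. Add it to each member of
$$\lambda A_+^{-1}\preceq M^{-1}\preceq(\Lambda+\Lambda/\tau)A_+^{-1}$$
and use $\lambda\le1\le\Lambda$. ∎

The dimension is nearly optimal. Indeed, if a symmetric matrix of rank less than $m(\tau)$ is added to $M^{-1}$, the preconditioned operator keeps an eigenvalue below $\Lambda/\tau$.

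**Remark 1 (Minimal overlap is not enough).** Take three blocks of $w$ unknowns, and let each of three subdomains consist of two of the blocks. Let
$$A=\begin{pmatrix}4&3&3\\3&4&3\\3&3&4\end{pmatrix}\otimes I_w ,$$
whose condition number is $10$. For any symmetric splitting $A=\sum_sR^{s\top}B^sR^s$ and any $x=(y,-y)$, it holds that $\sum_sx^\top B^sx=-6\,y^\top y$. So the negative parts of the $B^s$ cannot all annihilate $x$ unless $y=0$. Each of them has rank at most $n_-$, whence $n_-\ge w/3$. On these subdomains, no choice of the $B^s$ makes $n_-$ small compared with the interface.

### 2.4 A sparse coarse space of nearly optimal dimension

Overlap is now allowed. It is convenient to work in a slightly more general setting. Let $\mathcal V=\bigoplus_{s=1}^N\mathcal V^s$ be an orthogonal sum of Euclidean spaces. Let $S$ map $\mathcal V$ onto a Euclidean space, with $S\mathcal V^s\perp S\mathcal V^t$ whenever $s$ and $t$ are distinct and not adjacent. Definition 1 is applied to $T=SS^*$. The Schwarz method is the case where $\mathcal V^s=V^s$ and $S$ adds up the components.

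The orthogonal projection onto a subspace $Z$ of $\mathcal V$ is denoted by $\Pi_Z$.

**Lemma 3.** *Let $Y$ be a subspace of the sum of $k$ of the spaces $\mathcal V^s$. There are subspaces $Z^s$ of these $\mathcal V^s$ such that $Z=\bigoplus Z^s$ has the same dimension as $Y$ and $\|\Pi_Zy\|\ge\|y\|/(2k)$ for all $y\in Y$.*

*Proof.* Fix a basis $(y_j)$ of $Y$. Consider the orthonormal families $(z_i)$ of $\dim Y$ vectors that each lie in one of the $k$ spaces. Choose one that maximizes $|\det(\langle z_i,y_j\rangle)|$. The maximum exists by compactness. It is positive, because the vectors may be selected from orthonormal bases of the $k$ spaces. Let $Z$ be their span, and let $G:Z\to Y$ be the inverse of $\Pi_Z|_Y$.

Take unit vectors $z\in Z^t$ and $x\in\mathcal V^s$ with $x\perp Z^s$. After a rotation within $Z^t$, $z$ is one of the $z_i$. By Cramer's rule, replacing $z$ by $x$ multiplies the determinant by $\langle x,Gz\rangle$. Thus $|\langle x,Gz\rangle|\le1$.

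All $k^2$ blocks of $(I-\Pi_Z)G$ therefore have norm at most one, and $\|G\|^2\le1+k^2\le4k^2$. ∎

In what follows, $\omega(\tau)=\ln\frac{\sqrt\tau+1}{\sqrt\tau-1}\ge2/\sqrt\tau$, and dist is the distance in the adjacency graph.

**Theorem 2.** *Let Assumption 1 hold. Let $0<\varepsilon\le1$, $1<\tau\le K\le\kappa$ and $\kappa\ge3$. There is a space $V^0$ with*
$$\dim V^0\le(1+\varepsilon)m(\tau),\qquad\operatorname{cond}(V^0)\le(1+\varepsilon)K .$$
*It has a basis in which each vector belongs to $\sum_{\operatorname{dist}(s,t)\le r}S\mathcal V^t$ for some $s$, where*
$$r\le(1+\varepsilon)\frac{\ln(\kappa/K)}{2\,\omega(\tau)}+C\ln\ln\kappa .$$
*The constant $C$ depends only on $d$, $\nu$, $\tau$ and $\varepsilon$.*

*Proof.* Scale $S$ so that $\Lambda=1$. For a small $\gamma>0$, set
$$\lambda=1/\tau,\qquad\lambda'=(1-\gamma)\lambda,\qquad\lambda''=(1-2\gamma)\lambda,\qquad g(x)=\operatorname{arcosh}\frac{1+\lambda'-2x}{1-\lambda'} .$$
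The function $g$ is positive and decreasing on $[0,\lambda')$, and $g(\gamma)\to\omega(\tau)$ as $\gamma\to0$. Fix $\gamma$ so that
$$\gamma<\lambda'',\qquad g(\gamma)\ge\frac{\omega(\tau)}{1+\varepsilon},\qquad \gamma+\frac1{1-2\gamma}\le1+\varepsilon .$$
Let $E$ be spanned by the eigenvectors of $T$ with eigenvalues below $\lambda'$.

*Step 1: local vectors that detect $E$.* Let $p_1$ be the Chebyshev polynomial of degree $k$ for the interval $[\lambda,1]$. It is normalized so that $|p_1|\le1$ on this interval and $p_1>0$ to its left. The operator $F=S^*p_1(T)$ satisfies $F^*F=Tp_1(T)^2$. It therefore has at most $m(\tau)$ singular values greater than one.

For a set $X$ of subdomains, let $F_X$ consist of the components of $F$ in $X$. Let $Y_X$ be spanned by the left singular vectors of $F_X$ with singular values greater than one.

Each application of $T$ extends a support by one layer of subdomains. The block $(s,t)$ of $FF^*$ thus vanishes if $\operatorname{dist}(s,t)>2k+1$. For a $(2k+1)$-separated family $(X_i)$, it follows that $F_{X_i}F_{X_j}^*=0$ for $i\ne j$. Hence $\sum_i\dim Y_{X_i}\le m(\tau)$.

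Apply Lemma 2 with $\varphi(X)=\dim Y_X$ and $D=2k+1$, and set $Y=\bigoplus_{X\in\mathcal X}Y_X$. Then $\dim Y\le(1+\varepsilon)m(\tau)$. By the same orthogonality, each of the $2^d+1$ families contributes an operator of norm at most one to $(I-\Pi_Y)F$. So $\|(I-\Pi_Y)F\|^2\le2^d+1$.

For $e\in E$, write $S^*e=F\,p_1(T)^{-1}e$, where the inverse is taken on $E$. Since $\|e\|\le\sqrt\kappa\,\|S^*e\|$,
$$\|(I-\Pi_Y)S^*e\|\le\delta\,\|S^*e\|,\qquad\delta=\frac{\sqrt{(2^d+1)\kappa}}{p_1(\lambda')} .$$

Now apply Lemma 3 to each $Y_X$. This gives $Z=\bigoplus_sZ^s$ with $\dim Z=\dim Y$ and $\|\Pi_Zy\|\ge\sigma\|y\|$ on $Y$, where $1/\sigma=2\nu(J(2k+1))^d$.

The value $p_1(\lambda')$ grows exponentially with $k$. A degree $k=O(\ln\kappa)$ therefore ensures that $\delta\le\sigma/4$, and then $\ln(1/\sigma)=O(\ln\ln\kappa)$. Since $\sigma(1-\delta)-\delta\ge\sigma/2$,
$$\|\Pi_ZS^*e\|\ge\frac\sigma2\|S^*e\|\qquad\text{for all }e\in E. \tag{2}$$

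*Step 2: filtering.* Let $p_2$ be the Chebyshev polynomial of degree $r$ for $[\lambda',1]$, normalized in the same way. Define $V^0=p_2(T)SZ$. This space has the stated dimension and supports.

Let $u\perp V^0$, which means that $\Pi_ZS^*p_2(T)u=0$. Write $u=u'+u''$ with $u'\in E$ and $u''\perp E$. By (2),
$$\frac\sigma2\|S^*p_2(T)u'\|\le\|\Pi_ZS^*p_2(T)u''\|\le\|S^*u\| .$$
Let $u_i$ be the coordinates of $u$ in an orthonormal eigenbasis of $T$, with eigenvalues $\lambda_i$. The last inequality reads
$$\sum_{\lambda_i<\lambda'}\lambda_i\,p_2(\lambda_i)^2u_i^2\le\frac4{\sigma^2}\langle Tu,u\rangle. \tag{3}$$

On $[0,\lambda']$ it holds that $p_2(x)\ge\frac12e^{rg(x)}$. Consequently
$$xp_2(x)^2\ge\frac{e^{2r\omega(\tau)/(1+\varepsilon)}}{4\kappa}\ \text{ for } \frac1\kappa\le x\le\gamma,\qquad xp_2(x)^2\ge\frac\gamma4e^{2rg(\lambda'')}\ \text{ for } \gamma\le x\le\lambda''.$$
Both lower bounds are at least $4/(\gamma\sigma^2K)$ for a degree
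$$r=(1+\varepsilon)\frac{\ln(\kappa/K)}{2\omega(\tau)}+O\big(\ln(1/\sigma)\big).$$
Then (3) gives $\sum_{\lambda_i\le\lambda''}u_i^2\le\gamma K\langle Tu,u\rangle$. The other coordinates contribute at most $\langle Tu,u\rangle/\lambda''$ to $\|u\|^2$. Since $\tau\le K$, it follows that $\|u\|^2\le(1+\varepsilon)K\langle Tu,u\rangle$. ∎

For the Schwarz method, split each basis vector into its subdomain components. This gives a local space that contains $V^0$ and has dimension at most $(1+\varepsilon)\nu(2r+1)^dm(\tau)$. For fixed $\tau$, this is $O(m(\tau)\ln^d\kappa)$, independently of $N$ and of the size of the subdomains.

**Remark 2 (Cost).** Both constructions use only $A$, the decomposition and the bounds in Definition 1. In Theorem 1, forming $A_+^{-1}W$ takes at most $(1+\varepsilon)m(\tau)$ solves with $A_+$, which is well preconditioned by $M$. In Theorem 2, a coarse vector is assembled from its coefficients by $r$ applications of $T$. No claim is made on the cost of selecting $Z$.

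## 3 Lower bounds and the price of sparsity

The test cases are diffusion matrices on a box of $n$ points in $\mathbb Z^2$ or $\mathbb Z^3$, tiled by cubic cells:
$$u^\top Au=\sum_{e=\{x,y\}}a_e(u_x-u_y)^2,\qquad a_e\ge1 .$$
The sum runs over the grid edges with at least one end in the box, and $u=0$ outside. The cells can be coloured with two colours, so $\Lambda=2$ is used for $M^{-1}A$.

The sparsity of a coarse space is measured by
$$\operatorname{size}(V^0)=\sum_{\text{cells }s}\dim\big(V^0|_s\big),$$
where $V^0|_s$ is the space of restrictions to cell $s$. If $V^0$ has a basis whose vectors each meet at most $k$ cells, then $\dim V^0\ge\operatorname{size}(V^0)/k$.

The mechanism is the following. A channel whose conductivity decreases geometrically carries only one low mode, however long it is. Yet this mode must be represented accurately in every cell that the channel crosses.

### 3.1 Graded stars

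**Definition 4.** Let the grid be partitioned into connected *clusters*, each contained in one cell. Let the clusters be grouped into $n_*$ *stars*. A star consists of a central cluster, of depth $0$, and of disjoint *rays*. A ray is a sequence of clusters of depths $1,2,\dots$, up to at most $r$. Each cluster of a ray lies in a different cell from its predecessor and is joined to it by one chosen edge, called a *bond*.

For $\rho>1$ and $\Theta=900n^6$, the coefficients are:

- $a_e=\Theta^2\rho^{2r}$ inside a cluster;
- $a_e=\Theta\rho^{2(r-i)}$ on a bond between depths $i$ and $i+1$;
- $a_e=1$ on all other edges.

**Lemma 4.** *Let $\lambda_\rho=1-2\rho/(1+\rho^2)$ and $\kappa_*=24n^2\Theta^2\rho^{2r}$.*

(a) *The spectrum of $M^{-1}A$ lies in $[2/\kappa_*,2]$. At most $n_*$ eigenvalues are smaller than $\lambda_\rho/(1+n^{-2})$.*

(b) *Let $1\le j\le r$. Take any subdomains, overlapping or not, none of which contains all the clusters of depth at most $j$ of a star. Suppose that $\mu(V^0)\rho^{2(r-j+1)}\ge1$ for these subdomains. Then, for each cell $s$, $\dim(V^0|_s)$ is at least the number of stars that have a cluster of depth at most $j$ in $s$.*

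*Proof.* One estimate is used throughout. If $x$ and $y$ are joined by a path whose coefficients are all at least $a$, then
$$(u_x-u_y)^2\le\frac na\,u^\top Au. \tag{4}$$

(a) With $y$ outside the box, (4) gives $u^\top u\le n^2u^\top Au$. Since $M\preceq12\Theta^2\rho^{2r}I$, the first claim follows.

For the second claim, choose one point in each cluster. Let $u$ vanish at the points chosen in the $n_*$ centres. Let $\bar u$ be constant on each cluster and equal to $u$ at the chosen points. Put $\mathcal E=u^\top Au$ and $\delta=n/\sqrt\Theta=1/(30n^2)$, and define
$$\|u\|_b^2=\sum_{\text{bonds}}a_e(u_x^2+u_y^2),\qquad|u|_b^2=\sum_{\text{bonds}}a_e(u_x-u_y)^2 .$$

Consider a ray on which $\bar u$ takes the values $y_0=0,y_1,\dots,y_p$, and set $v_i=\rho^{-i}y_i$. With sums over $0\le i<p$, it holds that $\sum v_i^2\le\sum v_{i+1}^2$. Hence
$$2\sum\rho^{-2i}y_iy_{i+1}\le\rho\sum(v_i^2+v_{i+1}^2)\le\frac{2\rho}{1+\rho^2}\sum(v_i^2+\rho^2v_{i+1}^2)=(1-\lambda_\rho)\sum\rho^{-2i}(y_i^2+y_{i+1}^2).$$
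Summing over the rays gives $\lambda_\rho\|\bar u\|_b^2\le|\bar u|_b^2$.

There are at most $n$ bonds. By (4) within the clusters, $\|u-\bar u\|_b^2\le2\delta^2\mathcal E$, and so $|u-\bar u|_b^2\le4\delta^2\mathcal E$. Therefore
$$\|u\|_b\le\lambda_\rho^{-1/2}\big(|u|_b+4\delta\sqrt{\mathcal E}\big).$$

The form $u^\top Mu$ is obtained from $\mathcal E$ by replacing $(u_x-u_y)^2$ with $u_x^2+u_y^2$ on the edges between cells. Such an edge is either a bond or one of at most $3n$ edges with coefficient one. By (4) within a star, $u_x^2\le n\mathcal E/\Theta$ at every point. Thus
$$u^\top Mu\le\mathcal E-|u|_b^2+\|u\|_b^2+6\delta^2\mathcal E\le\lambda_\rho^{-1}(1+8\delta+22\delta^2)\,\mathcal E\le\lambda_\rho^{-1}(1+n^{-2})\,\mathcal E .$$
This holds on a subspace of codimension $n_*$, which proves the claim.

(b) The indicator vector $\mathbf 1_t$ of star $t$ has energy at most $6n$, because only edges with coefficient one leave the star. By Lemma 1(b),
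$$\mathbf 1_t=v_t+\sum_su^s,\qquad v_t\in V^0,\qquad\|u^s\|^2\le6n/\mu(V^0).$$

Let $x$ be a point of depth at most $j$ in any star. The part of that star of depth at most $j$ is connected by edges with coefficients at least $\Theta\rho^{2(r-j+1)}$. It also contains a point where $u^s$ vanishes. By (4) and the assumption on $\mu(V^0)$, $(u^s_x)^2\le6n^2/\Theta$. There are at most $n$ subdomains, so $|(\mathbf 1_t-v_t)_x|<1/n$.

In a given cell, choose one such point $x(t')$ for each star $t'$ that is counted. The square matrix with entries $(v_t)_{x(t')}$, indexed by these stars, is strictly diagonally dominant. The restrictions of the corresponding $v_t$ are therefore linearly independent. ∎

### 3.2 First test case: the whole interface is needed

**Theorem 3.** *Let $d\in\{2,3\}$. Consider a cubic box of $N=L^d$ cells with $q^d$ points each, where $L\ge\max(2,q^{d-1})$. For every $K\ge1$ there is a diffusion matrix with the following two properties.*

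(a) *For the cells, $m(4)\le N$.*

(b) *Take any subdomains, none of which contains a whole grid line in the first direction. Then every coarse space with $\mu(V^0)\ge1/K$ satisfies $\operatorname{size}(V^0)\ge Nq^{d-1}$.*

*Proof.* Let each grid line in the first direction be a star. Its clusters are its intersections with the cells. Its centre lies in the first cell, and it has one ray of length $r=L-1$. Then $n_*=(qL)^{d-1}\le N$.

Take $\rho=\max(10,\sqrt K)$, so that $\lambda_\rho/(1+n^{-2})>1/2$. Part (a) is Lemma 4(a). Part (b) is Lemma 4(b) with $j=r$, since $q^{d-1}$ stars meet each cell. ∎

A cell has at most $2dq^{d-1}$ boundary points. So for these matrices, a local coarse space on the cells needs a fixed fraction of the interface. The same is true of GenEO, whatever Neumann matrices it is given, as long as each subdomain meets a bounded number of cells and spans no whole grid line. By Lemma 1(a), it is also true if the second coarse space of [17] is replaced by vectors that each meet a bounded number of cells. In contrast, Theorem 1 uses at most $(1+\varepsilon)N$ vectors.

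### 3.3 Second test case: the exact price

**Definition 5.** Consider all spd matrices that satisfy the following conditions, with any number of cells of any size:

- the cells are indexed by distinct points of $\mathbb Z^d$, and adjacent cells satisfy $|s-t|_1=1$;
- the spectrum of $M^{-1}A$ lies in $[2/\kappa,2]$;
- $m(\tau)\ge1$, with $\Lambda=2$.

The *price of sparsity* is the supremum over these matrices
$$\mathcal P_d(\tau,\kappa,K)=\sup_A\ \frac{\min\{\dim V^0:\ V^0\text{ local},\ \operatorname{cond}(V^0)\le K\}}{m(\tau)} .$$

**Theorem 4.** *Fix $d\in\{1,2,3\}$, $\tau\ge4$ and $0<\theta<1$, and let $\omega_*=\operatorname{arcosh}\frac{\tau}{\tau-2}$. As $\kappa\to\infty$, uniformly for $2\tau\le K\le\kappa^\theta$,*
$$\mathcal P_d(\tau,\kappa,K)=(1+o(1))\,\frac1{d!}\left(\frac{\ln(\kappa/K)}{\omega_*}\right)^d. \tag{5}$$
*The lower bound is attained by seven-point diffusion matrices with contrast at most $\kappa$ and $m(\tau)\le N$. For these matrices, take any subdomains whose diameter, counted in cells, is bounded. Then every coarse space with $\mu(V^0)\ge1/K$ has $\operatorname{size}(V^0)$ at least $N$ times the right-hand side of (5).*

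*Proof.* Let $\beta(j)$ be the number of points $s\in\mathbb Z^d$ with $|s|_1\le j$. Then $\beta(j)\sim(2j)^d/d!$ as $j\to\infty$.

*Lower bound.* Let $r$ be a large integer, and set $L=r^2$, $N=L^d$ and $q=N^2$. Arrange cubes of $q^3$ points in an array $\{1,\dots,L\}^d$. If $d<3$, the box is one cube thick in the remaining directions. The number $n$ of points is a fixed power of $r$.

Within a cube $\{1,\dots,q\}^3$, let the *cross* number $c$ consist of the points with at least two coordinates equal to $c$. The crosses are connected and pairwise disjoint. Crosses $c$ and $c+1$ touch, through the points $(c+1,c,c)$ and $(c+1,c+1,c)$. Crosses with the same number in adjacent cubes are joined by an edge.

Each cell $t$ is the centre of one star. For each cell $s$ with $1\le|s-t|_1\le r$, this star has a ray that follows a shortest path from $t$ to $s$. There are fewer than $q$ rays in all. Number them so that the rays of each star are consecutive. The clusters are then defined as follows.

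- Ray $c$ occupies cross $c$ in each cell along its path. Its bonds are the edges that join these crosses.
- The central cluster of star $t$ is the union, in cell $t$, of the crosses of its rays. It is connected because their numbers are consecutive.
- The remaining points of each cell are added, one at a time, to a neighbouring cluster of that cell.

This is a system of $n_*=N$ stars in the sense of Definition 4.

Set $\ln\rho=\omega_*+1/r$. Since $\lambda_\rho=1-1/\cosh(\ln\rho)$ and $1-1/\cosh\omega_*=2/\tau$, it holds that $\lambda_\rho\ge2/\tau+c_\tau/r$ for some $c_\tau>0$. For large $r$, Lemma 4(a) therefore gives $m(\tau)\le N$.

Choose $r$ as large as possible subject to $\kappa_*\le\kappa$, and let $j=r-\lceil\ln K/(2\omega_*)\rceil$. Then the contrast is at most $\kappa$, and
$$\rho^{2(r-j+1)}\ge K,\qquad j=\frac{\ln(\kappa/K)}{2\omega_*}-O(\ln\ln\kappa).$$

Every star has a ray of length $j$, and $j\to\infty$. So Lemma 4(b) applies to subdomains of bounded diameter once $\kappa$ is large. A cell $s$ contains a cluster of depth at most $j$ of every star $t$ with $|s-t|_1\le j$. Hence $\mu(V^0)\ge1/K$ implies
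$$\operatorname{size}(V^0)\ge(L-2j)^d\beta(j)=(1-o(1))\,N\beta(j).$$
In particular, $V^0=\{0\}$ does not qualify, so $m(\tau)\ge1$. For a local space on the cells, the size equals the dimension. This proves the lower bound in (5).

*Upper bound.* Theorem 2 is applied after eliminating the odd cells. Let $V_e$ and $V_o$ be the sums of the spaces $V^s$ over the even and the odd cells. Both sums are orthogonal. With $P_e$ and $P_o$ the corresponding projections, $T=P_e+P_o$.

Take $\mathcal V=V_e$ and $S=(I-P_o)|_{V_e}$, which maps onto $V_o^\perp$. The space $SV^s$ is supported in cell $s$ and its neighbours. Declare two even cells adjacent if they have a common neighbour. Then the orthogonality required in Subsection 2.4 holds, and so does Assumption 1, with $z^s=\lfloor s/2\rfloor$ and $\nu=2^d$.

Let $c$ range over the non-zero cosines of the principal angles between $V_e$ and $V_o$. Apart from $1$, the eigenvalues of $T$ are the numbers $1\pm c$, and those of $T'=SS^*$ are the numbers $1-c^2$. So the spectrum of $T'$ lies in $[1/\kappa,1]$. Exactly $m(\tau)$ of its eigenvalues lie below $1/\tau'$, where
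$$\tau'=\frac{\tau^2}{4(\tau-1)} .$$
Moreover $\tanh\omega_*=1/\sqrt{\tau'}$, which gives $\omega(\tau')=2\omega_*$.

Let $0<\varepsilon\le1/8$ and $K'=(K-2)/(4(1+\varepsilon))$. Since $K\ge2\tau$ and $\tau\ge4$, it holds that $\tau'\le K'\le\kappa$. Theorem 2 provides a space $V^0\subset V_o^\perp$ of dimension at most $(1+\varepsilon)m(\tau)$ such that
$$\|u'\|^2\le\frac{K-2}4\,\|P_eu'\|^2\qquad\text{for all }u'\in V_o^\perp\text{ with }u'\perp V^0 .$$

For any $u\perp V^0$, the vector $u'=u-P_ou$ is of this kind. It satisfies
$$\|P_eu'\|^2\le2\|P_eu\|^2+2\|P_ou\|^2=2\langle Tu,u\rangle .$$
Therefore $\|u\|^2=\|P_ou\|^2+\|u'\|^2\le\frac K2\langle Tu,u\rangle$, that is, $\operatorname{cond}(V^0)\le K$.

With $r$ now denoting the radius from Theorem 2, each basis vector is supported in a ball of cells of radius
$$2r+1\le(1+\varepsilon)\frac{\ln(\kappa/K)}{2\omega_*}+O(\ln\ln\kappa).$$
Splitting the basis vectors cell by cell gives a local space that contains $V^0$ and has dimension at most $(1+\varepsilon)\beta(2r+1)m(\tau)$. Letting $\kappa\to\infty$ and then $\varepsilon\to0$ completes the proof. ∎

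For large $\tau$, $\omega_*\sim2/\sqrt\tau$. The price is thus the number of cells in a ball of radius about $\frac14\sqrt\tau\ln(\kappa/K)$. In the worst case, a coarse space must pay this factor in its dimension, in the supports of its basis vectors, or in the product of the two.

## 4 Conclusion

For non-overlapping subdomains arranged like a lattice, the Woodbury approach reaches the optimal coarse dimension up to a factor $1+\varepsilon$, once its splitting is weighted smoothly. Its second coarse space cannot be made sparse at a cost independent of the coefficients. The worst-case cost is given by (5) in the setting of Theorem 4, and the lower bound applies to every method with local coarse vectors, algebraic or not.

Some limitations remain. The lower bounds use independent edge coefficients, with a contrast that is exponential in the number of cells crossed by a channel. They do not say that local coarse spaces are wasteful on typical problems. The constant in (5) and the optimality in Theorem 1 are proved only without overlap. Finally, the stars of Theorem 4 pass one another in three dimensions. Whether the exponent $2$ is attained by five-point diffusion matrices in the plane is left open.

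## References

1. H. Al Daas, L. Grigori. A class of efficient locally constructed preconditioners based on coarse spaces. *SIAM J. Matrix Anal. Appl.* 40, 2019.
2. H. Al Daas, P. Jolivet. A robust algebraic multilevel domain decomposition preconditioner for sparse symmetric positive definite matrices. *SIAM J. Sci. Comput.* 44, 2022.
3. H. Al Daas, P. Jolivet, F. Nataf, P.-H. Tournier. A robust two-level Schwarz preconditioner for sparse matrices. arXiv:2401.03915, 2024.
4. E. T. Chung, Y. Efendiev, W. T. Leung. Constraint energy minimizing generalized multiscale finite element method. *Comput. Methods Appl. Mech. Engrg.* 339, 2018.
5. A. Damle, L. Lin, L. Ying. Compressed representation of Kohn–Sham orbitals via selected columns of the density matrix. *J. Chem. Theory Comput.* 11, 2015.
6. S. Demko, W. F. Moss, P. W. Smith. Decay rates for inverses of band matrices. *Math. Comp.* 43, 1984.
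7. Y. Efendiev, J. Galvis, R. Lazarov, J. Willems. Robust domain decomposition preconditioners for abstract symmetric positive definite bilinear forms. *ESAIM Math. Model. Numer. Anal.* 46, 2012.
8. R. D. Falgout, P. S. Vassilevski, L. T. Zikatanov. On two-grid convergence estimates. *Numer. Linear Algebra Appl.* 12, 2005.
9. S. A. Goreinov, E. E. Tyrtyshnikov. The maximal-volume concept in approximation by low-rank matrices. *Contemp. Math.* 280, 2001.
10. L. Gouarin, N. Spillane. Fully algebraic domain decomposition preconditioners with adaptive spectral bounds. *Electron. Trans. Numer. Anal.* 60, 2024. arXiv:2106.10913.
11. A. Heinlein, K. Smetana. A fully algebraic and robust two-level Schwarz method based on optimal local approximation spaces. arXiv:2207.05559, 2022.
12. D. S. Hochbaum, W. Maass. Approximation schemes for covering and packing problems in image processing and VLSI. *J. ACM* 32, 1985.
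13. X. Hu, P. S. Vassilevski. Modifying AMG coarse spaces with weak approximation property to exhibit approximation in energy norm. arXiv:1906.08186, 2019.
14. R. Kornhuber, H. Yserentant. Numerical homogenization of elliptic multiscale problems by subspace decomposition. *Multiscale Model. Simul.* 14, 2016.
15. A. Målqvist, D. Peterseim. Localization of elliptic multiscale problems. *Math. Comp.* 83, 2014.
16. B. Simon. Semiclassical analysis of low lying eigenvalues I. *Ann. Inst. H. Poincaré Sect. A* 38, 1983.
17. N. Spillane. Toward a new fully algebraic preconditioner for symmetric positive definite problems. arXiv:2106.11574, 2021.
18. N. Spillane, V. Dolean, P. Hauret, F. Nataf, C. Pechstein, R. Scheichl. Abstract robust coarse spaces for systems of PDEs via generalized eigenproblems in the overlaps. *Numer. Math.* 126, 2014.
19. P. Vaněk, J. Mandel, M. Brezina. Algebraic multigrid by smoothed aggregation for second and fourth order elliptic problems. *Computing* 56, 1996.
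20. J. Xu, L. Zikatanov. Algebraic multigrid methods. *Acta Numer.* 26, 2017.
21. C. Ye. An order-one lower bound on the error of scalable generalized multiscale finite element space constructions. arXiv:2607.13888, 2026.
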